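# The Exact First-Order Utility Loss of Cross-layer Congestion Control, Routing and Scheduling over Markov Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Low, Chiang and Doyle bound the utility loss of their cross-layer dual algorithm by $\gamma G^2/2$, where $\gamma$ is the stepsize and $G$ bounds the subgradients. This paper determines how far that bound can be improved. We consider a fixed multi-hop network with an irreducible finite-state Markov channel, exact scheduling, and smooth strictly concave utilities such as the $\alpha$-fair ones. We prove that the loss at the long-run mean rates is $(\kappa+o(1))\gamma$ as $\gamma\to0$, and we identify $\kappa$. Neither unique prices nor strict complementarity is assumed. A linear-algebraic test decides whether $\kappa>0$. If $\kappa=0$, the loss drops to $O(\gamma^2\log^2(1/\gamma))$, and a four-link path with one fading link attains this order.**

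**For i.i.d. channels, $\kappa/G^2$ can be arbitrarily close to $1/2$, so the original constant is the best possible. For Markov channels, $\kappa/G^2$ can be arbitrarily large, so the bound stated for that case does not hold.**

## I. Introduction

We study the accuracy of the joint congestion control, routing and scheduling algorithm of Chen, Low, Chiang and Doyle [4]. Each source responds to a local price, links are scheduled by price differences, and prices are updated with a constant stepsize $\gamma$. Queue lengths scale as $1/\gamma$, so it matters how small $\gamma$ must be. The guarantee in [4] is a utility loss of at most $\gamma G^2/2$ against an ideal reference system. Its authors report much smaller errors in their fixed-channel simulations.

Three effects determine the true loss.

First, optimal prices in a multi-hop network need not be unique. Channel noise can move the prices through the optimal set until they reach its boundary, where the scheduler wastes capacity. This costs order $\gamma$.

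Second, a schedule may tie for the maximum weight at the optimal prices although no optimal solution uses it. If price fluctuations of size $\sqrt\gamma$ trigger it, the mean rates shift by order $\sqrt\gamma$. This also costs order $\gamma$.

Third, such a schedule may be triggered only by rare runs of bad channel states. The mean rates can then shift by order $\gamma\log(1/\gamma)$.

We prove that the first two effects account exactly for the first-order loss, and we characterize when each is present (Section IV). When both are absent, the loss is $O(\gamma^2\log^2(1/\gamma))$ (Section V). Hence no network in our model has a loss of an intermediate order such as $\gamma^{3/2}$. Section VI gives explicit networks for all three effects, and uses them to show that the constant of [4] is sharp for i.i.d. channels and fails for Markov channels.

## II. Related work

The algorithm combines utility-based congestion control [12], [13] with backpressure [19]. Closely related designs appear in [7], [15], [17]. The standard guarantee for the dual algorithm is an $O(\gamma)$ loss. Huang and Neely prove it for Markov dynamics [10]. Assuming a unique multiplier, they also prove concentration of the prices around it [11]. Other algorithms have better utility–backlog tradeoffs, for example in one-hop networks [16] and static networks [20]. Our subject is the unmodified dual algorithm. We know of no earlier work that gives its first-order loss on general finite-state networks, or a necessary and sufficient condition for that loss to vanish.

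In stochastic approximation, a constant stepsize gives bias $O(\gamma)$ on smooth strongly convex problems [5]. It can give bias of order $\sqrt\gamma$ for nonsmooth contractions [21]. Buche and Kushner [3] obtain reflected linear diffusions when the limit point lies on the boundary of a constraint set. These are the closest antecedents of the second effect. Our iteration is not a contraction and may have a continuum of optima, and its reflecting boundaries are created by the scheduler.

Our proofs use Hajek's exponential drift bound [9], the drift method for state space collapse [8], [14], and Tanaka's monotonicity argument for reflected processes [18]. The norm in Lemma 12 is inspired by the perceptron boundedness theorem [2] and the invariant convex sets of [1].

## III. Model

### A. Network and Dual Algorithm

Let $I$ be the set of pairs of a node $i$ and a destination $k\ne i$. Let $S\subseteq I$ be the pairs that carry a flow. Rate vectors $x\in\mathbb R^I$ vanish outside $S$. We write $y_S$ for the source coordinates of $y$, $|\cdot|$ for the Euclidean norm, and $P_X$ for orthogonal projection onto a subspace $X$.

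The channel state $h(t)$ is an irreducible Markov chain on a finite set $\mathcal H$, with transition probabilities $q(h,h')$ and stationary law $q(h)$. A schedule activates non-conflicting links and assigns a destination to each. If it allocates capacities $f_{i,j}^k$, its net service vector $a$ has entries
$$a_i^k=\sum_j f_{i,j}^k-\sum_j f_{j,i}^k.$$
Let $\mathcal A(h)$ be the finite set of these vectors in state $h$. Theorems 2 and 3 hold for arbitrary finite sets $\mathcal A(h)$, and hence for any conflict graph. We assume the following throughout.

**(A1)** The set $\bar{\mathcal A}=\sum_hq(h)\operatorname{conv}\mathcal A(h)$ contains a strictly positive vector. This holds if every node can reach every destination over links that are sometimes usable.

**(A2)** Source rates are capped at a value $x_{\max}$ exceeding every $|a_i^k|$. Each utility $U_s$ is $C^3$ on $(0,x_{\max}]$, with $U_s'>0$, $U_s''<0$ and $U_s'(0+)=\infty$.

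Let $x_s(p)$ maximize $U_s(x)-p_sx$ over $(0,x_{\max}]$. The algorithm is
$$
\begin{aligned}
x(t)&=x(p(t)),\qquad a(t)\in\arg\max_{a\in\mathcal A(h(t))}p(t)\cdot a,\\
p(t+1)&=[\,p(t)+\gamma(x(t)-a(t))\,]^+ .
\end{aligned}\tag{1}
$$
The initial price is any fixed nonnegative vector, and ties are broken by any nonanticipating rule. This is Algorithm 3 of [4] with exact scheduling and unrounded prices, as in equations (31)–(33) there. Let $G$ be the supremum of $|x(p)-a|$ over all prices and schedules.

### B. Problem Formulation

With $U=\sum_sU_s$, the reference system is
$$\max U(x)\quad\text{subject to}\quad x\le \bar a\ \text{ for some }\bar a\in\bar{\mathcal A}.\tag{2}$$
Its solution $x^*$ is unique and satisfies $0<x_s^*<x_{\max}$.

For a process $X$, write $\langle X\rangle=\lim_jT_j^{-1}\sum_{t<T_j}\mathbb EX(t)$. Here $T_j\to\infty$ is any sequence of horizons, thinned so that the averages in use converge.

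*Definition 1:* The mean rate vector is $\bar x=\langle x\rangle$. The *utility loss* is $\Gamma(\gamma)=U(x^*)-U(\bar x)$.

Theorems 6 and 8 of [4] concern this quantity. All our estimates are uniform over initial states, tie-breaking rules and horizons. Constants $c,C>0$ depend only on the network, the channel law, the utilities and $x_{\max}$.

## IV. The first-order loss

### A. Geometry of the Optimal Prices

Let $\sigma_h(p)=\max_{a\in\mathcal A(h)}p\cdot a$ and $\sigma=\sum_hq(h)\sigma_h$. Define
$$N=\{p\ge0:\sigma(p)=p\cdot x^*\},\qquad \Omega=\{p\in N:p_s=U_s'(x_s^*)\ \text{for all } s\in S\}.$$
The polyhedral cone $N$ consists of the prices that support $x^*$. The polytope $\Omega$ is the set of optimal dual prices. Fix $p^\circ$ in the relative interior of $\Omega$, and let $K$ be the tangent cone of $N$ at $p^\circ$. Put
$$V=\operatorname{span}(\Omega-p^\circ),\quad L=K\cap(-K),\quad M=\operatorname{span}N,\quad J=M\cap V^\perp .$$
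Then $V\subseteq L\subseteq K\subseteq M$. Optimal prices are unique when $V=\{0\}$. The equality $L=M$ expresses strict complementarity.

Each $\sigma_h$ is linear on $N$ (Appendix A). Hence there is a unique positive semidefinite matrix $\Sigma$, vanishing on $M^\perp$, such that
$$p^\top\Sigma p=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t<T}\sigma_{h(t)}(p)\qquad(p\in N).$$
Let $Q$ be diagonal, with entries $Q_s=1/|U_s''(x_s^*)|$ on $S$ and zero elsewhere. Set
$$Q_J=P_JQP_J,\qquad \Sigma_J=P_J\Sigma P_J,\qquad R=\sum_{k=0}^{|I|-1}\operatorname{range}(Q_J^k\Sigma_J).$$
Thus $R$ consists of the directions in $J$ that channel noise reaches, directly or through the response of the sources.

Finally, let $B$ be a Brownian motion in $J$ with covariance $\Sigma_J$. Let $Z$ be the process in $K_J=K\cap J$ given by
$$dZ=-Q_JZ\,ds-dB-d\Lambda,\qquad Z(0)=0.\tag{3}$$
Here $\Lambda$ is continuous, has locally finite variation $|\Lambda|_s$, and moves only along outward normals of $K_J$ at $Z$. A normally reflected equation with Lipschitz coefficients in a convex domain has a unique strong solution [18], so $Z$ is well defined.

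### B. Performance Evaluation

*Theorem 2:* Under (A1) and (A2), the limit $\mu=\lim_{T\to\infty}T^{-1}\int_0^T\mathbb EZ_S(s)\,ds$ exists, and
$$\lim_{\gamma\to0}\frac{\Gamma(\gamma)}{\gamma}=\kappa:=\frac12\operatorname{tr}(P_V\Sigma)+\frac12\sum_{s\in S}Q_s\mu_s^2 .\tag{4}$$
The second term is at most $\frac14\operatorname{tr}\Sigma_J$, and it vanishes if and only if $R\subseteq L$. Consequently,
$$\Gamma(\gamma)=\Theta(\gamma)\quad\Longleftrightarrow\quad \operatorname{tr}(P_V\Sigma)>0\ \text{ or }\ R\not\subseteq L .$$

The proof is in the Appendix. The two terms in (4) are the first two effects described in the introduction. In particular $\kappa\le\frac12\operatorname{tr}\Sigma$, so the first-order loss is controlled by channel noise within $M$. The constant $G^2$ also counts the ordinary alternation between optimal schedules, which costs nothing at first order.

Suppose that there is a single flow. By (A1), $N$ is then the cone over $\Omega$, so $L=M$ and
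$$\kappa=\tfrac12\operatorname{tr}(P_V\Sigma).\tag{5}$$

## V. Networks without first-order loss

When $\kappa=0$, Theorem 2 gives only $\Gamma=o(\gamma)$. The next result gains almost a full power of $\gamma$.

*Theorem 3:* Under (A1) and (A2), if $\kappa=0$ then
$$\Gamma(\gamma)=O\big(\gamma^2\log^2(1/\gamma)\big).$$
If in addition $L=M$, then $\Gamma(\gamma)=O(\gamma^2)$.

The difficult case is $L\ne M$. Alternating schedules add order $\gamma^2$ per slot to a quadratic Lyapunov function, which then locates the prices only within order $\sqrt\gamma$. The proof in the Appendix uses a norm that this alternation cannot increase outside a small ball. Theorem 7 shows that the logarithmic factor is necessary.

## VI. Examples and lower bounds

All examples use the wireless model of [4], with primary interference, bidirectional links and no prescribed routes. A link has capacity one when ON and zero when OFF. We take $x_{\max}=2$.

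### A. The Constant $G^2/2$

Consider one flow along a line with $n\ge2$ links. In each slot, either exactly the odd links or exactly the even links are ON. The state persists to the next slot with probability $\alpha\in(0,1)$.

*Theorem 4:* For every utility satisfying (A2), this network has $G^2\le n+8$ and
$$\kappa=\frac{n-1}{2}\cdot\frac{\alpha}{1-\alpha}.$$

*Proof:* Number the nodes $0,\dots,n$ from source to destination, and put $p_n=0$. Then $\sigma(p)=\frac12\sum_j|p_{j-1}-p_j|$ and $x^*=\frac12$. Hence $N=\{p_0\ge\dots\ge p_{n-1}\ge0\}$, and $V$ is spanned by the $n-1$ relay coordinates. On $N$,
$$\sigma_h(p)-\sigma(p)=\pm(p_0/2-p_1+p_2-\cdots).$$
The sign has correlation $(2\alpha-1)^k$ at lag $k$, so its asymptotic variance is $\alpha/(1-\alpha)$. Now apply (5). Each relay contributes at most $1$ to $G^2$, and the source at most $9$. ∎

At $\alpha=\frac12$ the channel is i.i.d. and $\kappa/G^2\ge(n-1)/(2n+16)$. No universal constant below $1/2$ can therefore replace the one in Theorem 6 of [4].

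For $n=2$ and $\alpha>10/11$, we have $\kappa>G^2/2$. Inequality (35) in Theorem 8 of [4], stated for all irreducible chains, thus fails for small $\gamma$, by an arbitrarily large factor as $\alpha\to1$. Its order $O(\gamma)$ remains correct, as shown in [10].

### B. A Threshold with Independent Links

*Theorem 5:* Consider one flow along three links, each ON with probability $\theta$ independently across links and slots. For every utility satisfying (A2):

- if $0<\theta<\frac12$, then $\Gamma(\gamma)=O(\gamma^2)$;
- if $\frac12<\theta<1$, then $\Gamma(\gamma)\sim\frac12\theta(1-\theta)^2\gamma$.

*Proof:* Put $v_j=|p_{j-1}-p_j|$, with $p_3=0$. Then $\sigma=\theta(1-\theta)^2\sum_jv_j+\theta^2f(v)$, where
$$f=(1-\theta)\big[\max(v_1,v_2)+\max(v_2,v_3)+v_1+v_3\big]+\theta\max(v_1+v_3,v_2).$$
The cone $N$ is generated by the minimizers of $\sigma$ subject to $p_0=1$. These have nonincreasing prices, so $\sum_jv_j=1$. On this simplex,
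$$f\ge(1-\theta)(1+v_2)+\theta\max(1-v_2,v_2),\qquad f\ge(2-\theta)(1-v_2).$$
The first bound is an equality exactly when $v_1,v_3\le v_2$.

For $\theta<\frac12$, use the first bound when $v_2\ge\frac13$ and the second otherwise. The unique minimizer is $v=(\frac13,\frac13,\frac13)$. Thus $V=\{0\}$ and $L=M$, and Theorem 3 applies.

For $\theta>\frac12$, the minimizers are exactly the points with $v_2=\frac12$. Thus $V$ is spanned by $(0,1,1)/\sqrt2$. Along this direction $\sigma_h$ has slope $-1/\sqrt2$ when only link 1 is ON, slope $1/\sqrt2$ when only link 3 is ON, and slope zero otherwise. Hence $\operatorname{tr}(P_V\Sigma)=\theta(1-\theta)^2$. ∎

### C. Loss Caused by Reflection

*Theorem 6:* Let one node send a flow to each of two leaves, with logarithmic utilities. Link 1 is ON with probability $\frac12$ independently over slots, and link 2 is always ON. Then $\Gamma(\gamma)\sim\gamma/(4\pi)$.

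*Proof:* Here $x^*=(\frac12,\frac12)$, and we may take all four entries of $p^\circ$ equal to $2$. The two leaf prices span $V$, and the two source prices span $J$. On $J$, $Q$ is multiplication by $\frac14$ and $K_J=\{y_1\ge y_2\}$. Also $\Sigma=\frac12vv^\top$, where $v=(e_1-e_2)/\sqrt2$.

The first term of (4) is therefore zero. The process $Z$ is $v$ times a scalar Ornstein–Uhlenbeck process reflected at zero. Without reflection, its stationary variance would be $\frac12/(2\cdot\frac14)=1$. Hence $\mu=\sqrt{2/\pi}\,v$ and $\kappa=1/(4\pi)$. ∎

### D. The Logarithmic Order

*Theorem 7:* Consider a path on nodes $0,\dots,4$. For $j=1,\dots,4$, flow $j$ goes from node $j-1$ to node $j$ and has logarithmic utility. Link 2 is OFF with probability $\theta\in(0,\frac12)$ independently over slots, and the other links are always ON. Then
$$\Gamma(\gamma)=\Theta\big(\gamma^2\log^2(1/\gamma)\big).$$

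The optimum uses only the matchings $\{1,3\}$ and $\{2,4\}$. A long outage of link 2 pushes the scheduler to use $\{1,4\}$. The proof in the Appendix shows that these outages force a bias of order $\gamma\log(1/\gamma)$.

## VII. Conclusions

For finite-state Markov channels, exact scheduling and assumptions (A1)–(A2), we have identified the coefficient that should replace $G^2/2$. Either it is positive, or the loss is of second order up to a squared logarithm. Both alternatives occur on paths with at most four links.

The results concern a fixed network as $\gamma\to0$, and do not say how small $\gamma$ must be in terms of network size. We also leave open the exact order for each individual network with $\kappa=0$.

## References

[1] R. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub and C. Tresser, Convex dynamics and applications, *Ergodic Theory Dynam. Systems*, 2005.

[2] H. D. Block and S. A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proc. AMS*, 1970.

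[3] R. Buche and H. J. Kushner, Rate of convergence for constrained stochastic approximation algorithms, *SIAM J. Control Optim.*, 2002.

[4] L. Chen, S. H. Low, M. Chiang and J. C. Doyle, Cross-layer congestion control, routing and scheduling design in ad hoc wireless networks, *Proc. IEEE Infocom*, 2006.

[5] A. Dieuleveut, A. Durmus and F. Bach, Bridging the gap between constant step size stochastic gradient descent and Markov chains, *Ann. Statist.*, 2020.

[6] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[7] A. Eryilmaz and R. Srikant, Fair resource allocation in wireless networks using queue-length-based scheduling and congestion control, *Proc. IEEE Infocom*, 2005.

[8] A. Eryilmaz and R. Srikant, Asymptotically tight steady-state queue length bounds implied by drift conditions, *Queueing Systems*, 2012.

[9] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.*, 1982.

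[10] L. Huang and M. J. Neely, Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics, arXiv:1008.0200.

[11] L. Huang and M. J. Neely, Delay reduction via Lagrange multipliers in stochastic network optimization, arXiv:0904.3795.

[12] F. P. Kelly, A. K. Maulloo and D. K. H. Tan, Rate control for communication networks: Shadow prices, proportional fairness and stability, *J. Oper. Res. Soc.*, 1998.

[13] S. H. Low and D. E. Lapsley, Optimization flow control, I, *IEEE/ACM Trans. Networking*, 1999.

[14] S. T. Maguluri and R. Srikant, Heavy traffic queue length behavior in a switch under the MaxWeight algorithm, *Stochastic Systems*, 2016.

[15] M. J. Neely, E. Modiano and C. Li, Fairness and optimal stochastic control for heterogeneous networks, *Proc. IEEE Infocom*, 2005.

[16] M. J. Neely, Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks, *IEEE J. Sel. Areas Commun.*, 2006.

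[17] A. L. Stolyar, Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm, *Queueing Systems*, 2005.

[18] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Math. J.*, 1979.

[19] L. Tassiulas and A. Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, *IEEE Trans. Automat. Control*, 1992.

[20] H. Yu and M. J. Neely, A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths, arXiv:1701.04519.

[21] Y. Zhang, D. Huo, Y. Chen and Q. Xie, Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA, *Proc. ACM Sigmetrics*, 2024.

## Appendix: Proofs of Theorems 2, 3 and 7

Throughout, $\gamma$ is sufficiently small.

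### A. Preliminaries

*Geometry.* Choose vectors $a^*(h)$, each componentwise at most some point of $\operatorname{conv}\mathcal A(h)$, with $\sum_hq(h)a^*(h)=x^*$. Then
$$\psi_h(p):=\sigma_h(p)-p\cdot a^*(h)\ge0\qquad(p\ge0).$$
A price $p\ge0$ lies in $N$ exactly when every $\psi_h(p)$ vanishes. In particular, each $\sigma_h$ is linear on $N$.

The dual function of (2) is at least $U(x^*)+\sum_hq(h)\psi_h(p)$, with equality exactly when $x(p)=x^*$. By (A1), strong duality holds and the dual optimal set is nonempty and compact. It therefore equals $\Omega$.

Let $\mathcal B$ consist of all vectors $a-a^*(h)$ with $a\in\mathcal A(h)$, together with the negative coordinate vectors $-e_i$. Let $\mathcal B^\circ=\{\beta\in\mathcal B:\beta\cdot p^\circ=0\}$. Then
$$N=\{p:\beta\cdot p\le0\ \ \forall\beta\in\mathcal B\},\quad K=\{y:\beta\cdot y\le0\ \ \forall\beta\in\mathcal B^\circ\},\quad L=(\mathcal B^\circ)^\perp .$$
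If $y\in K$ and $y_S=0$, then $p^\circ+\epsilon y\in\Omega$ for small $\epsilon>0$. Hence $V=\{y\in K:y_S=0\}$.

Hoffman's error bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. It gives
$$
\begin{aligned}
\operatorname{dist}(p,N)&\le C\max_h\psi_h(p)\qquad(p\ge0),\\
\operatorname{dist}(p,\Omega)&\le C\big(\operatorname{dist}(p,N)+|p_S-p^\circ_S|\big),\\
|P_{V^\perp}y|&\le C\big(\operatorname{dist}(y,K)+|y_S|\big).
\end{aligned}\tag{6}
$$

*Dynamics.* Let $\gamma r(t)\ge0$ be the amount added by the projection in (1). Put
$$u=x(t)-x^*,\qquad g=a(t)-a^*(h(t)),\qquad b=g+\sum_ir_i(-e_i).$$
Call $g$ and the vectors $-e_i$ with $r_i>0$ the *generators* of $b$. Their coefficients are bounded.

By irreducibility, the Poisson equation $F(h)-\sum_{h'}q(h,h')F(h')=a^*(h)-x^*$ has a solution. Define
$$z(t)=p(t)-p^\circ-\gamma F(h(t)),\qquad m(t)=F(h(t+1))-\sum_{h'}q(h(t),h')F(h').$$
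Then
$$z(t+1)=z(t)+\gamma\big(u(t)-b(t)-m(t)\big).\tag{7}$$
Let $\mathbb E_t$ condition on the history through the choice of $a(t)$. The vector $m(t)$ is bounded, $\mathbb E_tm(t)=0$, and the stationary covariance of $P_Mm$ is $\Sigma$.

Write
$$d=\operatorname{dist}(p^\circ+z,\Omega),\qquad D=\operatorname{dist}(p^\circ+z,N).$$
Both $D$ and $|P_{V^\perp}z|$ are at most $d$. Both $\operatorname{dist}(z,K)$ and $|P_{M^\perp}z|$ are at most $D$. Assumption (A2) gives
$$u=-Qz+O(d^2+\gamma),\qquad |u|\le C(d+\gamma).\tag{8}$$

We have $g\cdot p(t)=\psi_{h(t)}(p(t))\ge0$, and $r_i>0$ implies $p_i(t)\le C\gamma$. Therefore, for every generator $\beta$ of $b$,
$$-C\gamma\le\beta\cdot(p^\circ+z)\le CD,\qquad b\cdot(p^\circ+z)\ge\psi_{h(t)}(p(t))-C\gamma .\tag{9}$$

Split $b=b^\circ+b'$ according to whether the generator belongs to $\mathcal B^\circ$. Fix $p^+$ in the relative interior of $N$, and set
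$$w=-p^\circ\cdot b\ge0,\qquad \ell=-p^+\cdot b\ge0 .$$
Since $\mathcal B$ is finite, the coefficients in $b'$ sum to at most $Cw$. A member of $\mathcal B$ orthogonal to $p^+$ is orthogonal to $M$. So the coefficients of generators not orthogonal to $M$ sum to at most $C\ell$.

### B. Concentration

*Lemma 8:* We have $\langle d^2\rangle+\langle D\rangle\le C\gamma$. There is a constant $A$ such that, with $\eta=A\gamma\log(1/\gamma)$ and for all large $t$,
$$\Pr\{d(t)^2>\eta\text{ or }D(t)>\eta\}\le\gamma^{12}.$$

Call a slot *good* if $d^2\le\eta$ and $D\le\eta$.

*Proof:* Let $X$ be $d$ or $D$, and let $\hat p\in N$ be the corresponding nearest point. Since $\hat p\cdot b\le0$, equations (7) and (9) give
$$\mathbb E_tX(t+1)^2\le X^2+2\gamma(p^\circ+z-\hat p)\cdot u-2\gamma\psi_{h(t)}(p(t))+C\gamma^2 .$$
Sum over $k=|\mathcal H|$ slots. Each channel state is visited with probability at least $c$, and prices move by $O(\gamma)$. By (6), the expected sum of the $\psi$ terms is at least $cD(t)-C\gamma$.

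Put $\varphi(y)=\min(y,y^2)$. For $X=d$, the inner product with $u$ is at most $-c\varphi(|z_S|)+C\gamma$, by (A2). For $X=D$, it is at most $CD(d+\gamma)$. Using (6) again, for a small constant $\delta\in(0,1)$,
$$\mathbb E_td(t+k)^2\le d^2-c\gamma\varphi(d)+C\gamma^2,\tag{10}$$
$$\mathbb E_tD(t+k)^2\le D^2-c\gamma D+C\gamma^2\qquad\text{if }d\le\delta.\tag{11}$$
These bound the mean increments too, since $X'-X\le(X'^2-X^2)/(2X)$.

The $k$-slot increments have size at most $C_0\gamma$. Suppose their conditional mean is at most $-\epsilon$ whenever $X\ge y$, where $0<\epsilon\le C_0\gamma$. For $0<\lambda\le\epsilon/(2C_0^2\gamma^2)$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\lambda X(t+k)}\le(1-\lambda\epsilon/2)\,\mathbb Ee^{\lambda X(t)}+2e^{\lambda y}.\tag{12}$$
By (10), this applies to $d$ with $\epsilon=c\gamma y$, for any $y\in[C\sqrt\gamma,1]$. Hence
$$\limsup_t\mathbb E\exp\big(cy(d-y)/\gamma\big)\le C/y^2 .$$
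Taking $y=\sqrt\eta/2$ and $A$ large proves the tail bound for $d$. Taking $y=\delta/2$ gives $\mathbb E[e^{c'd/\gamma};d>\delta]\le C$ for large $t$. Averaging (10) gives $\langle\varphi(d)\rangle\le C\gamma$. Together these yield $\langle d^2\rangle\le C\gamma$.

For $D$, use (11) and (12) with $y=C\gamma$, $\epsilon=c\gamma$ and $\lambda=c''/\gamma$, where $c''\le c'$ is small. Since $D\le d$, the event $d>\delta$ adds at most a constant to the right side of (12). Thus $\limsup_t\mathbb Ee^{c''D/\gamma}\le C$, which proves the remaining claims. ∎

Put $\Delta=|\bar x-x^*|$, $\bar z=\langle z\rangle$ and $W=\langle w\rangle$. Averaging (7) and (8) gives
$$\bar x-x^*=\langle b\rangle=-Q\bar z+O(\gamma),\qquad \Delta\le C\sqrt\gamma,\qquad\langle\ell\rangle\le C\Delta.\tag{13}$$
Since $p^\circ_s=U_s'(x_s^*)$, Taylor's formula gives
$$\Gamma=W+\frac12\sum_s\frac{(\bar x_s-x_s^*)^2}{Q_s}+O(\Delta^3).\tag{14}$$

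### C. Proof of Theorem 2

*Lemma 9:* $W=(1+o(1))\frac\gamma2\operatorname{tr}(P_V\Sigma)+O(\gamma^6)$.

*Proof:* We have $P_Vu=P_Vb^\circ=0$ and $|P_Vb'|^2\le Cw$. The increment of $|P_Vz|^2$ has average zero, so (7) gives
$$2\langle P_Vz\cdot b'\rangle=\gamma\operatorname{tr}(P_V\Sigma)+O(\gamma W).$$
In a good slot, $|z-P_Vz|\le\sqrt\eta$. By (9), each generator $\beta$ of $b'$ then satisfies $\beta\cdot P_Vz=-\beta\cdot p^\circ+O(\sqrt\eta)$. Summing over generators gives
$$P_Vz\cdot b'=(1+O(\sqrt\eta))\,w .$$
In every slot, both $w$ and $|P_Vz\cdot b'|$ are at most $C(1+d)$. By Lemma 8 and Cauchy–Schwarz, the slots that are not good contribute $O(\gamma^6)$. ∎

Because $K_J$ is a cone, $Z\cdot d\Lambda=0$. Itô's formula gives
$$\mathbb E|Z(T)|^2+2\int_0^T\mathbb E\,Z^\top QZ\,ds\le T\operatorname{tr}\Sigma_J.\tag{15}$$

*Lemma 10:* The limit $\mu$ exists, and $\bar z_S/\sqrt\gamma\to\mu$.

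*Proof:* Fix $T$ and any sequence of runs with $\gamma\to0$. For each run, choose $t_0$ uniformly below a horizon $T_j$, independently of the process. Take $j$ so large that, at each slot $t_0+i$ with $i\le T/\gamma$, the expectations of $z,d^2,D,w,\ell$ and the indicator of a good slot are within $\gamma^{12}$ of their long-run averages. With probability tending to one, all these slots are good.

For $s\in[0,T]$ and $i=\lfloor s/\gamma\rfloor$, define
$$Z^\gamma(s)=\frac{P_Jz(t_0+i)}{\sqrt\gamma},\quad B^\gamma(s)=\sqrt\gamma\sum_{k<i}P_Jm(t_0+k),\quad \Lambda^\gamma(s)=\sqrt\gamma\sum_{k<i}P_Jb^\circ(t_0+k).$$
By (8) and $QP_V=0$, we have $P_J(u-b')=-Q_Jz+O(d^2+D+\gamma+w)$. The error has mean $O(\gamma)$ by Lemmas 8 and 9. Thus, uniformly on $[0,T]$,
$$Z^\gamma(s)=Z^\gamma(0)-\int_0^sQ_JZ^\gamma\,dv-B^\gamma(s)-\Lambda^\gamma(s)+o_P(1),$$
where $o_P(1)$ tends to zero in probability.

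The martingale $B^\gamma$ has jumps $O(\sqrt\gamma)$. Its predictable covariance tends to $s\Sigma_J$ by the ergodic theorem for finite chains. The martingale functional central limit theorem [6, Theorem 7.1.4] then gives $B^\gamma\Rightarrow B$. Couple each run with a Brownian motion $B$ so that $\sup|B^\gamma-B|=o_P(1)$, and let $Z$ solve (3) for this $B$. The comparison below is pathwise.

Let $X=Z^\gamma-Z$. It is uniformly within $o_P(1)$ of the finite-variation process
$$\tilde X(s)=Z^\gamma(0)-\int_0^sQ_JX\,dv-\Lambda^\gamma(s)+\Lambda(s).$$
The coefficients of the generators contributing to $\Lambda^\gamma$ sum to at most
$$v_\gamma=C\sqrt\gamma\sum_{k\le T/\gamma}\ell(t_0+k).$$
By (13), $\mathbb Ev_\gamma$ stays bounded. When all slots are good, we have three estimates.

1) Each generator $\beta$ of $b^\circ$ satisfies $\beta\cdot Z\le0$ and, by (9), $\beta\cdot P_Jz\ge-C\eta$. Hence $\int X(s-)\cdot d\Lambda^\gamma\ge-Cv_\gamma\eta/\sqrt\gamma$.

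2) Since $P_JK=K_J$, we have $\operatorname{dist}(Z^\gamma,K_J)\le\eta/\sqrt\gamma$. Normal reflection gives $\int X\cdot d\Lambda\le|\Lambda|_T\,\eta/\sqrt\gamma$.

3) The squared jumps of $\tilde X$ sum to at most $C\sqrt\gamma\,v_\gamma$.

All three bounds are $o_P(1)$. Also $\mathbb E\int_0^T|X|^2ds$ stays bounded, by Lemma 8 and (15). The total variation of $\tilde X$ is therefore bounded in probability. Expanding $|\tilde X(T)|^2\ge0$ by the chain rule, and replacing $\tilde X$ by $X$ in the integrands, gives
$$2\int_0^TX^\top QX\,ds\le|Z^\gamma(0)|^2+o_P(1).$$
By Cauchy–Schwarz,
$$\frac1T\int_0^T|X_S|\,ds\le \frac{C|Z^\gamma(0)|}{\sqrt T}+o_P(1).$$
The left side is bounded in $L^2$, hence uniformly integrable, so we may take expectations. Put $\mu_T=T^{-1}\int_0^T\mathbb EZ_S\,ds$. Since $\mathbb E|Z^\gamma(0)|^2\le C$ and $z_S=(P_Jz)_S+O(D)$,
$$\limsup_{\gamma\to0}\big|\bar z_S/\sqrt\gamma-\mu_T\big|\le C/\sqrt T,$$
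with $C$ independent of $T$. Hence $\mu_T$ is Cauchy as $T\to\infty$, and both claims follow. ∎

Equations (13) and (14), with Lemmas 9 and 10, prove (4). Jensen's inequality and (15) bound its second term by $\frac14\operatorname{tr}\Sigma_J$. It remains to decide when $\mu=0$.

If $R\subseteq L$, the solution of (3) without reflection stays in $R\subseteq K_J$. By uniqueness it equals $Z$. It has mean zero, so $\mu=0$.

Conversely, suppose $\mu=0$. The vector $T^{-1}\int_0^T\mathbb EZ\,ds$ lies in $K_J$, so it tends to zero by (6). For $\beta\in\mathcal B^\circ$ we have $\beta\cdot Z\le0$, and therefore
$$\frac1T\int_0^T\mathbb E|\beta\cdot Z|\,ds\to0.\tag{16}$$
Taking expectations in (3) and using (15) gives $\mathbb E\Lambda(T)=o(T)$. An interior point $y$ of $K_J$ in $J$ satisfies $-y\cdot d\Lambda\ge c\,d|\Lambda|$. Thus $\mathbb E|\Lambda|_T=o(T)$ as well.

By variation of constants,
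$$\beta\cdot Z(s+1)=\beta\cdot e^{-Q_J}Z(s)+\xi_s+O(|\Lambda|_{s+1}-|\Lambda|_s).$$
Here $\xi_s$ is a centered Gaussian variable, independent of $Z(s)$, with variance
$$\int_0^1\big|\Sigma_J^{1/2}e^{-vQ_J}\beta\big|^2dv.$$
For any constant $a$, $\mathbb E|a+\xi_s|\ge\mathbb E|\xi_s|$. Averaging over $s$ and using (16) shows that this variance is zero. Hence $\Sigma_Je^{-vQ_J}\beta=0$ on $[0,1]$, and differentiating at $v=0$ gives $\beta\perp R$. This holds for every $\beta\in\mathcal B^\circ$, so $R\subseteq L$. ∎

### D. Proof of Theorem 3

*Lemma 11:* Let $\rho=\langle\operatorname{dist}(z,L)\rangle$. Then $\Delta\le C(\rho+\gamma)$ and $\rho\le C(\Delta+\gamma)$.

*Proof:* Let $y=P_{L\cap V^\perp}\bar z$. Then $|\bar z_S-y_S|\le\rho$, and $|y|\le C|y_S|$ by (6). By (13),
$$-y^\top Qy+O\big(|y_S|(\rho+\gamma)\big)=y\cdot(\bar x-x^*)=y\cdot\langle b'\rangle=O(|y_S|W).$$
Since $W=O(\gamma)$, we get $|y_S|\le C(\rho+\gamma)$. The first claim follows.

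Next, $\operatorname{dist}(\bar z,K)\le\langle D\rangle\le C\gamma$. So (6) and (13) give $|P_{V^\perp}\bar z|\le C(\Delta+\gamma)$. For $\beta\in\mathcal B^\circ$ we have $\beta\cdot z\le CD$ and $\beta\perp V$. Hence
$$\langle|\beta\cdot z|\rangle\le-\beta\cdot\bar z+C\gamma\le C(\Delta+\gamma).$$
Sum over $\mathcal B^\circ$, whose orthogonal complement is $L$. ∎

*Lemma 12:* Let $\mathcal C$ be a finite subset of a Euclidean space $Y$, and let $0<\epsilon\le1$. There are $\tau>0$ and a norm with $|y|\le\|y\|\le2|y|$ such that the following holds. For each $y\ne0$ there are a unit vector $\nu$ and a number $\lambda\in[1,2]$ with

1) $\lambda\nu\cdot y=\|y\|$, and $\lambda\nu\cdot v\le\|v\|$ for all $v\in Y$;

2) $\big|\nu-y/|y|\big|\le\epsilon$;

3) $\beta\cdot\nu\ge0$ for every $\beta\in\mathcal C$ with $\beta\cdot y\ge-\tau|y|$.

*Proof:* If $\mathcal C$ has no nonzero vector, use the Euclidean norm. Otherwise let $X$ range over the spans of subsets of $\mathcal C$, including $\{0\}$. Let $b_0$ be the smallest nonzero value of $\operatorname{dist}(\beta,X)$ with $\beta\in\mathcal C$, and let $b_1=\max_{\mathcal C}|\beta|$. Define
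$$\epsilon_k=\frac\epsilon2\Big(\frac{b_0}{10b_1}\Big)^{\dim Y-k},\qquad \tau=b_1\epsilon_0,\qquad \|y\|=\max_X\frac{\operatorname{dist}(y,X)}{\sqrt{1-\epsilon_{\dim X}^2}}.$$
Let $X$ attain the maximum, and put $k=\dim X$. Take $\nu$ in the direction of $P_{X^\perp}y$, and $\lambda=(1-\epsilon_k^2)^{-1/2}$. Property 1 is immediate.

Since $\|y\|\ge|y|$, the angle between $y$ and $\nu$ has sine at most $\epsilon_k$. Thus $|\nu-y/|y||\le2\epsilon_k$, which gives property 2.

If $\beta\in X$, then $\beta\cdot\nu=0$. Otherwise put $\beta'=P_{X^\perp}\beta$, so that
$$\operatorname{dist}(y,X+\mathbb R\beta)^2=\operatorname{dist}(y,X)^2\Big(1-\frac{(\beta\cdot\nu)^2}{|\beta'|^2}\Big).$$
Maximality of $X$ gives $(\beta\cdot\nu)^2\ge b_0^2(\epsilon_{k+1}^2-\epsilon_k^2)$, and so $|\beta\cdot\nu|\ge b_0\epsilon_{k+1}/2$. If $\beta\cdot y\ge-\tau|y|$, then also
$$\beta\cdot\nu\ge-3b_1\epsilon_k=-0.3\,b_0\epsilon_{k+1}.$$
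These two inequalities force $\beta\cdot\nu>0$. ∎

Now assume $\kappa=0$. Then $R\subseteq L$, and $W=O(\gamma^6)$ by Lemma 9. By (14) and Lemma 11,
$$\Gamma\le C(\rho+\gamma)^2.$$
If $L=M$, then $\rho\le\langle D\rangle\le C\gamma$ and we are done. In general it suffices to prove $\rho\le C\eta$.

Let $Y=J\cap R^\perp$ and $y=P_Yz$, so that
$$z=y+P_Rz+P_Vz+P_{M^\perp}z .$$
The middle two terms lie in $L$. Every possible channel transition has positive stationary probability, so $P_Jm\in R$ almost surely and $P_Ym=0$. Since $R$ is invariant under $Q_J$, we also have $P_YQP_R=0$.

Call a slot *regular* if it is good and $w\le\gamma$. In a regular slot, with $y'=y(t+1)$, equations (7)–(9) give
$$y'=y-\gamma P_Y(Qy+b^\circ)+O(\gamma\eta),\qquad \operatorname{dist}(y,K)\le2\eta,\qquad \beta\cdot y\ge-C\eta\tag{17}$$
for every generator $\beta$ of $b^\circ$. By (6), there is $c_1>0$ such that $y^\top Qy\ge c_1|y|^2$ whenever $|y|/\eta$ is large enough.

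Apply Lemma 12 to $\mathcal C=P_Y\mathcal B^\circ$, with $\epsilon\le c_1/(4\max_sQ_s)$. Suppose that $\|y'\|>C_1\eta$ for a sufficiently large constant $C_1$, and take $\nu,\lambda$ at $y'$. Since $|y'-y|\le C\gamma$, properties 2 and 3 and (17) give
$$\big|\nu-y/|y|\big|\le2\epsilon,\qquad \nu\cdot Qy\ge c_1|y|/2,\qquad \nu\cdot b^\circ\ge0 .$$
Property 1 then gives
$$\|y'\|\le\|y\|+\lambda\nu\cdot(y'-y)\le\|y\|-\lambda\gamma\big(c_1|y|/2-C\eta\big)\le(1-c\gamma)\|y\|.$$
Thus in every regular slot,
$$\|y'\|\le\max\{(1-c\gamma)\|y\|,\ C_1\eta\}.$$

After $\lceil\gamma^{-2}\rceil$ consecutive regular slots, it follows that $\|y\|\le C_1\eta$. Irregular slots have frequency $O(\gamma^5)$, by Lemma 8 and Markov's inequality for $w$. So the slots not preceded by such a run have frequency $O(\gamma^3)$. Since $|y|\le d$, Cauchy–Schwarz bounds their contribution to $\langle|y|\rangle$ by $O(\gamma^2)$. Hence $\rho\le\langle|y|\rangle+\langle D\rangle\le C\eta$. ∎

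### E. Proof of Theorem 7

Let $p_j$ be the source price of flow $j$, and let $e_j$ be its coordinate vector. Put $a_1=e_1+e_3$ and $a_2=e_2+e_4$. Take
$$a^*(\mathrm{OFF})=a_1,\qquad a^*(\mathrm{ON})=\frac{(\frac12-\theta)a_1+\frac12a_2}{1-\theta}.$$
These give every flow rate $\frac12$.

For destination $k$, let $p^\circ$ equal $2$ at nodes $i<k$ and $1$ at nodes $i>k$. The service vectors $a_1$, $a_2$ and $e_1+e_4$ have weight $4$, and all others have weight at most $3$. Hence $x_j^*=\frac12$ and $p^\circ\in\Omega$. Small changes in the non-source prices preserve optimality, so $p^\circ$ is in the relative interior of $\Omega$.

*Upper bound.* For $p\in N$, the vector $a^*(\mathrm{ON})$ has maximum weight in the ON state. It is a strict mixture of $a_1$ and $a_2$, so
$$\sigma_{\rm ON}(p)=p\cdot a_1=\sigma_{\rm OFF}(p).$$
Thus $\Sigma=0$ and $\kappa=0$, and Theorem 3 applies.

*Lower bound.* Call a slot *exceptional* if $a(t)\notin\{a_1,a_2\}$, and let $f$ be the frequency of such slots. Both $p^\circ$ and $p^\circ+\epsilon(e_2+e_3)$ lie in $N$ for small $\epsilon>0$. In an exceptional slot, $g$ has negative inner product with one of them, so $g$ is not orthogonal to $M$. By (13),
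$$f\le C\langle\ell\rangle\le C\Delta .$$

Since $e_4-e_3\in\mathcal B^\circ$, Lemma 11 gives $\langle|p_3-p_4|\rangle\le C(\Delta+\gamma)$. Put
$$v=1+\Delta/\gamma,\qquad k=2+\big\lceil2\langle|p_3-p_4|\rangle/\gamma\big\rceil\le Cv .$$
By Markov's inequality, the event $p_3(t)-p_4(t)<(k-1)\gamma$ has frequency at least $\frac12$. Independently of $p(t)$, link 2 is OFF in all of the slots $t,\dots,t+k-1$ with probability $\theta^k$.

Suppose that both events occur and that none of these $k$ slots is exceptional. Then $a_1$ is chosen in each. This requires $p_3\ge p_4$ in each, because $e_1+e_4$ is available. Hence $x_3\le x_4$. The projection does not act on $p_3$, because $p_3<\gamma$ implies $x_3=x_{\max}>1$. So $p_3-p_4$ falls by at least $\gamma$ per slot and is negative in the last slot, a contradiction.

It follows that $kf\ge\theta^k/2$, and therefore
$$C\gamma v^2\ge\theta^{Cv}.$$
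Taking logarithms gives $v\ge c\log(1/\gamma)$, so $\Delta\ge c\gamma\log(1/\gamma)$ for small $\gamma$. Since $W\ge0$, equation (14) gives $\Gamma\ge c\Delta^2\ge c\gamma^2\log^2(1/\gamma)$. ∎
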